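# Static Bearing-Only Location Control for a Unicycle Agent: An Exact Solvability Condition and the Fermat–Weber Problem with Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which location problems a unicycle agent can solve with a *static* bearing-only control law: a continuous, time-invariant function of the current body-frame bearings of stationary, labelled, non-collinear beacons in the plane. Call a point a *look-alike* if the angles between the beacons seen from it are, up to closure, those seen from the target in some admissible beacon layout. For targets that avoid the beacons and are mildly regular, one static law can locally stabilize the target in all admissible layouts if and only if the target is always an isolated look-alike. Suppose further that, on a prescribed compact set of layouts, the target is continuous and all look-alikes are isolated. Then the law can also meet given input limits, avoid collisions, and converge from almost every pose with a prescribed clearance from the beacons. This solves the Fermat–Weber Location Problem (FWLP) with negative weights: the agent reaches the *global* minimizer of the nonconvex cost, provided that the weights have a positive sum and the layout lies in a prescribed compact set of generic layouts whose optimum is not a beacon. The laws are shown to exist, and no convergence rate is claimed.

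## 1. Introduction

In the FWLP, a facility is placed where the weighted sum of its distances to a set of beacons is smallest. Positive weights give a convex cost. A negative weight represents a site to stay away from, and it destroys convexity. The cost may then have several local minima, and even with known beacon positions one needs global optimization (Chen et al., 1992).

In the guidance version of the problem, the agent measures only the bearings of the beacons. We call a control law *static* if its inputs are continuous functions of the current body-frame bearings. Such a law has no compass, clock, odometry or internal state. An agent that knows its own motion can estimate ranges with an observer (Deghat et al., 2014). Static laws therefore show what the bearings alone can do.

Trinh et al. (2015) solved the bearing-only FWLP for a single integrator, and Le-Phan et al. (2025) treated double integrators and moving beacons. Cheah et al. (2026) solved it for a unicycle, using static laws when the beacons are stationary. These works use positive weights and follow the gradient of the cost, which is a weighted sum of bearings. Cheah et al. (2026) assume that no collision occurs and leave negative weights as an open problem. For the related task of returning to the place where a snapshot was taken, Tron and Daniilidis (2014) prove global convergence with a compass. They note that the compass-free methods they review lack such a proof. Bekris et al. (2004) combine several angle-based laws in order to reach goals throughout the plane.

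Negative weights appear to be beyond a static law. The weighted bearings sum to zero at every critical point, and which of these points is the global minimizer depends on the unmeasured ranges. We show that a unicycle can nevertheless find it. The agent turns at a constant rate and drives only while certain combinations of bearings lie in thin stripes. The time needed to cross a stripe depends on the ranges, and this effect is rich enough to synthesize any position feedback, up to a positive factor and a small error. The contributions are as follows.

(*i*) We give a necessary and sufficient condition for a location problem to be locally solvable by a static law. On compact sets of layouts with a continuous target and isolated look-alikes, we obtain bounded inputs, collision avoidance, and convergence from almost every pose with a prescribed clearance (Theorem 1). Convergence to within any given tolerance needs no condition on the look-alikes (Theorem 2).

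(*ii*) We solve the FWLP with negative weights in this sense, for weights with a positive sum and generic layouts whose optimum is not a beacon (Theorem 3).

(*iii*) We solve compass-free homing in the same sense when the home and the beacons are not on one circle. This includes cases that are impossible for a static compass-free single integrator. We also show that sums of higher powers of the distances cannot be minimized exactly on any open set of layouts (Section 5).

Several ingredients come from earlier work. Turning at a constant rate while modulating the speed is used in source seeking (Zhang et al., 2007), and output feedback by oscillatory inputs is studied by Suttner (2018). Both use explicit functions of time, which are unavailable here. Polynomial approximation in unknown parameters is familiar from ensemble control (Agrachev et al., 2016). Our guidance field modifies a harmonic field (Kim and Khosla, 1992), and the almost-everywhere argument adapts the density functions of Rantzer (2001).

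*Notations:* The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$ and inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $|m|_1=\sum_i|m_i|$. The operators $D$, $\nabla$ and $\operatorname{div}$ act on the agent position $p$ unless stated otherwise. The smooth functions with compact support in $U$ form $C_c^\infty(U)$.

## 2. Preliminaries

### 2.1 Unicycle Model

The agent has position $p$, heading angle $\vartheta$, linear speed $\nu$ and angular rate $\omega$:
$$\dot p=\nu h,\qquad \dot\vartheta=\omega,\qquad h=e^{\mathrm i\vartheta}.\tag{1}$$
A *layout* $q=(p_1,\dots,p_n)$ consists of $n\ge3$ distinct, non-collinear beacons. For the analysis we use a frame, unknown to the agent, in which $p_1=0$ and $p_2>0$. The layouts then form an open set $\mathcal L\subset\mathbb R^{2n-3}$. Let $\mathcal M$ be the set of pairs $(p,q)$ for which $p$ is not a beacon.

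Define the bearing vectors $g_i$, the body-frame bearing angles $\beta_i$ and the inverse ranges $w_i$ by
$$g_i=\frac{p_i-p}{|p_i-p|}=he^{\mathrm i\beta_i},\qquad w_i=\frac1{|p_i-p|}.$$
We split $\beta\in\mathbb T^n$ into the *phase* $s=-\beta_1$ and the *view* $\alpha=(\alpha_2,\dots,\alpha_n)$, where $\alpha_i=\beta_i-\beta_1$ and $\alpha_1=0$. The view $\alpha(p,q)$ does not depend on the heading. We have $h=g_1e^{\mathrm is}$, and differentiating $\arg(p_i-p)-\vartheta$ gives
$$\dot\beta_i=\nu y_i-\omega,\qquad y_i=y_i(s)=w_i\sin(\alpha_i-s).\tag{2}$$

Seen from the agent, the beacons are at $g_1e^{\mathrm i\alpha_i}/w_i$. Hence $(\alpha,w)$ are smooth global coordinates on $\mathcal M$, ranging over an open subset of $\mathbb T^{n-1}\times(0,\infty)^n$. By non-collinearity, no view lies in $V_0=\{0,\pi\}^{n-1}$. As $|p|\to\infty$, the view tends to $0\in V_0$, uniformly on compact sets of layouts.

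A *static law* is a continuous map $\beta\mapsto(\nu,\omega)$ for which (1) has unique solutions away from the beacons. An example is the law of Cheah et al. (2026),
$$\nu=k_p\sum_i\gamma_i\cos\beta_i,\qquad \omega=k_h\sum_i\gamma_i\sin\beta_i,\qquad k_p,k_h>0.\tag{3}$$

### 2.2 Fermat–Weber Location Problem with Negative Weights

Let the weights $\gamma_i$ be nonzero real numbers with $\sum_i\gamma_i>0$, and put
$$f(p)=\sum_{i=1}^n\gamma_i|p-p_i|,\qquad G(\alpha)=\sum_{i=1}^n\gamma_ie^{\mathrm i\alpha_i}.\tag{4}$$
Then $\nabla f=-g_1G(\alpha)$ away from the beacons. Moreover, $f\to\infty$ as $|p|\to\infty$, locally uniformly in $q$.

Let $\mathcal Q_\gamma$ be the set of layouts for which $f$ has a unique global minimizer $p^*(q)$, this minimizer is not a beacon, and all critical points of $f$ are isolated. An optimum at a beacon is excluded, as in the positive-weight problem. The following lemma shows that the other two requirements are generic.

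**Lemma 1.** *The map $p^*$ is continuous on $\mathcal Q_\gamma$, and its graph is a countable union of compact sets. Almost every layout that has a global minimizer away from the beacons belongs to $\mathcal Q_\gamma$.*

*Proof.* Continuity follows from uniqueness and the locally uniform growth of $f$. The graph is semialgebraic, so it is a finite union of locally closed sets and hence a countable union of compact sets.

At a zero of $G$ in $\mathcal M$, the derivatives $\partial G/\partial\alpha_i=\mathrm i\gamma_ie^{\mathrm i\alpha_i}$, $i\ge2$, span the plane. Otherwise $G=0$ would make all $n$ bearings parallel. Thus $0$ is a regular value of $G$ on $\mathcal M$. By the parametric form of Sard's theorem, it is a regular value of $p\mapsto G(\alpha(p,q))$ for almost every $q$. For such $q$ the critical points are isolated.

The optimal value is a Lipschitz function of $(p_1,\dots,p_n)\in\mathbb C^n$ and is invariant under rigid motions. It is therefore differentiable at almost every layout. At such a layout, its gradient with respect to $p_i$ equals $\gamma_ig_i$, evaluated at any global minimizer other than $p_i$. If there were two global minimizers, each beacon would coincide with one of them or be seen in the same direction from both. The beacons would then be collinear. ∎

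## 3. Bearing-Only Solution of Location Problems for a Unicycle Agent: General Targets

### 3.1 Problem Formulation

A *location problem* assigns a target $T(q)$ to every layout in a set $\mathcal Q\subset\mathcal L$. The designer knows the rule $T$, but the agent does not know $q$.

*Assumption 1. The beacons are stationary, and the agent measures the labelled angles $\beta_1,\dots,\beta_n$.*

*Assumption 2. The target is never a beacon, and the graph of $T$ is a countable union of compact sets.*

The condition on the graph holds for continuous rules on open sets and for all semialgebraic rules. A static law *stabilizes* $T$ if, for every $q\in\mathcal Q$, the set of poses $\{T(q)\}\times\mathbb T$ is locally asymptotically stable. The *clearance* of a position or pose is $\min_i|p-p_i|$.

**Problem 1.** *Determine the location problems that a static law can stabilize. For these problems, find a law with bounded inputs that avoids the beacons and converges from almost every pose with a given clearance.*

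The answer involves the target views $Z$ and the *look-alikes* $L(q)$:
$$Z=\overline{\{\alpha(T(q),q):q\in\mathcal Q\}},\qquad L(q)=\{p:(p,q)\in\mathcal M,\ \alpha(p,q)\in Z\}.\tag{5}$$

### 3.2 Proposed Control Law

Fix a nonzero smooth function $b:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$. For $0<\tau<1$, define the periodic stripe pattern
$$B(\tau,\psi)=\sum_{j\in\mathbb Z}b\Big(\frac{\psi-2\pi j}{\tau}\Big).$$
We address Problem 1 with the law
$$\omega=\bar\omega,\qquad \nu=\bar\omega\,u(\beta),\qquad u(\beta)=\sum_l a_l(\alpha,s)\,B\big(\lambda_l\sigma(\alpha),\,N_l\,m_l\cdot\beta\big).\tag{6}$$
Its parameters are of the following kinds.

- Each amplitude $a_l$ is smooth and vanishes unless $s$ lies in a compact interval of $(0,2\pi)$, called its *window*.
- Each $m_l\in\mathbb R^n$ has rational entries with sum $1$, and $N_l$ is a positive integer with $N_lm_l\in\mathbb Z^n$.
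- Each $\lambda_l$ is a positive constant. Near the support of $a_l$, the function $\sigma$ is smooth and $0<\lambda_l\sigma<1$.

We rescale time so that $\bar\omega=1$. The *return map* $P$ sends the position at $s=0$ to the position at $s=2\pi$. Its dependence on $q$ is suppressed.

For a compact set $\mathcal C\subset\mathcal M$, write
$$\|X\|_{\mathcal C}=\sup_{\mathcal C}\big(|X|+\|DX\|\big),\qquad \mathcal C^r=\{(p',q):(p,q)\in\mathcal C,\ |p'-p|\le r\}.$$
Also define
$$\Psi(t)=\frac1{2\pi}\int\frac{b(z)}{1-tb(z)}\,dz\quad(|t|<1),\qquad \kappa_l=m_l\cdot y,\qquad v_l=a_l\Psi(a_l\kappa_l).$$
The next lemma shows that fine stripes act as a range-dependent speed.

**Lemma 2.** *Let $\mathcal C^r\subset\mathcal M$. Suppose that only finitely many terms of (6) are nonzero on $\mathcal C^r$, that their windows are disjoint, and that*
$$|a_l|\le\frac r{5\pi},\qquad |a_l|\,|m_l|_1\max_iw_i\le\frac12\qquad\text{on }\mathcal C^r.\tag{7}$$
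*Then a trajectory starting in $\mathcal C$ at any phase in $[0,2\pi)$ satisfies $\frac12\le\dot s\le\frac32$ and moves by less than $r$ until $s=2\pi$. As the integers $N_l$ of these terms tend to infinity, $\|P-\bar P\|_{\mathcal C}\to0$, where $\bar P$ is the return map of*
$$\frac{dp}{ds}=\sum_l\frac{\lambda_l\sigma v_l}{1+\lambda_l\sigma v_l(\kappa_l-y_1)}\,h.\tag{8}$$

*Proof.* By (2) and (7), $\dot s=1-uy_1\in[\frac12,\frac32]$. Hence $|dp/ds|\le2r/(5\pi)$. The same bound holds for (8), because $|v_l|\le|a_l|/2$ and the denominators are at least $\frac12$. Solutions of both systems therefore stay in $\mathcal C^{4r/5}$. Both return maps are compositions of the passages through the windows, so it suffices to treat one window. We drop the index $l$.

Locally in $(p,q)$, choose real branches of the $\alpha_i$ on the disc of radius $r$ about the initial position. Extend $a$ by zero to real $s$ outside its window. Put
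$$c=-m\cdot\beta=s-\sum_im_i\alpha_i.$$
By (2), $\dot c=1-u\kappa\ge\frac12$. With $c$ as the independent variable,
$$\frac{dp}{dc}=\frac{aB(\lambda\sigma,-Nc)}{1-a\kappa B(\lambda\sigma,-Nc)}\,h.\tag{9}$$
Here $a,\sigma,\kappa,h$ are smooth functions of $(p,c,q)$ that do not involve $N$. The right side vanishes for large $|c|$, so the passage map is the flow of (9) over a fixed interval of $c$.

We use the first-order averaging theorem (Sanders et al., 2007, Chapter 2). It states that, for a smooth right side periodic in $Nc$, solutions confined to a compact set converge to those of the averaged equation as $N\to\infty$. The convergence is uniform on bounded intervals and on compact sets of initial data and parameters. Applied to (9) together with its variational equation, it gives convergence of the flow and of its $p$-derivative.

The average of (9) is $dp/dc=\lambda\sigma vh$. Along its solutions, $ds/dc=1+\lambda\sigma v(\kappa-y_1)$, which gives (8). ∎

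We next determine which motions (8) can produce. Let $\mathcal H_k$ be the real vector space of homogeneous polynomials of degree $k$ in $w$ with complex coefficients. Stripe widths are positive, so we need positive combinations.

**Lemma 3.** *Let $\alpha\notin V_0$ and $k\ge0$. Every element of $\mathcal H_k$ is a nonnegative combination of polynomials*
$$A^{k+1}\big(m\cdot y(\theta)\big)^ke^{\mathrm i\theta},\tag{10}$$
*where $A\in\mathbb R$, $\theta\in(0,2\pi)$, and $m$ is rational with $\sum_im_i=1$.*

*Proof.* Otherwise some nonzero linear functional $\Lambda$ is nonnegative on all the polynomials (10). By continuity, this remains true for real $m$ with sum $1$. For $\ell\in\mathbb R^n$, define $z(\ell)\in\mathbb C$ by
$$\Lambda\big((\ell\cdot w)^kz'\big)=\langle z(\ell),z'\rangle\quad\text{for all }z'\in\mathbb C.$$
Set
$$A(\theta)=\sum_i\frac{\ell_i}{\sin(\alpha_i-\theta)},\qquad m_i=\frac{\ell_i}{A(\theta)\sin(\alpha_i-\theta)}.$$
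Whenever $A(\theta)$ is defined and nonzero, $\sum_im_i=1$ and $A(\theta)\,m\cdot y(\theta)=\ell\cdot w$. Therefore
$$A(\theta)\,\langle z(\ell),e^{\mathrm i\theta}\rangle\ge0.$$

For $\ell$ outside finitely many hyperplanes, $A(\theta)$ has a simple pole at every $\theta=\alpha_i$ in $\mathbb T$ and changes sign there. This forces $\langle z(\ell),e^{\mathrm i\alpha_i}\rangle=0$ for all $i$. These directions span the plane because $\alpha\notin V_0$. Hence $z(\ell)=0$, and by continuity this holds for every $\ell$. The powers $(\ell\cdot w)^k$ span the real homogeneous polynomials of degree $k$, so $\Lambda=0$, a contradiction. ∎

Consider an amplitude with a narrow window, $a=A(\alpha)\,b((s-\theta)/\zeta)$. Substituting $s=\theta+\zeta z$ shows that, as $\zeta\to0$,
$$\frac1\zeta\int_0^{2\pi}a\Psi(a\,m\cdot y)\,h\,ds\ \longrightarrow\ X_{A,m,\theta}:=\sum_{k\ge0}\phi_kA^{k+1}\big(m\cdot y(\theta)\big)^kg_1e^{\mathrm i\theta},\tag{11}$$
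where $\phi_k=\frac1{2\pi}\big(\int b^{k+1}\big)^2\in(0,1)$. The convergence holds in $\|\cdot\|_{\mathcal C}$ if $|A|\,|m|_1\max_iw_i\le\frac12$ on $\mathcal C$.

**Lemma 4.** *Let $U\subset\mathbb T^{n-1}\setminus V_0$ be open, let $\mathcal C\subset\mathcal M$ be compact, let $W\ge\max_{\mathcal C}\max_iw_i$, and let $\eta>0$. Let $\mathcal X$ be the $\|\cdot\|_{\mathcal C}$-closure of the nonnegative combinations of the fields $X_{A,m,\theta}$ with*
$$A\in C_c^\infty(U),\qquad |A|\le\eta,\qquad |A|\,|m|_1W\le\tfrac12.\tag{12}$$
*Then $\chi(\alpha)Y\in\mathcal X$ for every $\chi\in C_c^\infty(U)$ and every field $Y(p,q)$ that is smooth near $\mathcal C$.*

*Proof.* Let $\mathcal P_k$ be the vector space of fields $g_1H$ with $H\in C_c^\infty(U;\mathcal H_k)$. We prove by induction that $\mathcal P_k\subset\mathcal X$. Assume that this holds in all degrees below $k$.

For any $A\in C_c^\infty(U)$, the function $tA$ satisfies (12) for small $t>0$. Subtract from $X_{tA,m,\theta}$ its terms of degree below $k$. The result lies in $\mathcal X$, because $\mathcal X$ is a convex cone containing the negatives of those terms. Dividing by $\phi_kt^{k+1}$ and letting $t\to0$ gives
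$$A^{k+1}\big(m\cdot y(\theta)\big)^kg_1e^{\mathrm i\theta}\in\mathcal X.\tag{13}$$

Now take $g_1H\in\mathcal P_k$ and $\alpha^0\in U$. By Lemma 3, finitely many polynomials $H_l(\alpha)$ of the form (10), with $A=\pm1$, positively span $\mathcal H_k$ at $\alpha^0$. Expanding $H(\alpha^0)-\sum_lH_l(\alpha^0)$ in them shows that $H(\alpha^0)$ is a combination with all coefficients at least $1$. The map $(c_l)\mapsto\sum_lc_lH_l(\alpha)$ has a smooth right inverse near $\alpha^0$. Hence $H=\sum_lc_l(\alpha)H_l(\alpha)$ near $\alpha^0$, with smooth positive $c_l$.

If $\xi\ge0$ is smooth and supported in this neighbourhood, (13) with $A=\pm\xi c_l^{1/(k+1)}$ gives $\xi^{k+1}g_1H\in\mathcal X$. Choosing finitely many such functions with $\sum_j\xi_j^{k+1}=1$ on the support of $H$ completes the induction.

Finally, $\bar g_1Y$ is a smooth function of $(\alpha,w)$. By the $C^1$ form of the Weierstrass theorem, it is a limit on $\mathcal C$ of polynomials in $w_i$, $\cos\alpha_i$ and $\sin\alpha_i$. Multiplying these by $\chi g_1$ gives elements of $\sum_k\mathcal P_k\subset\mathcal X$ that converge to $\chi Y$. ∎

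Exact convergence requires control at views arbitrarily close to $Z$, where the agent must stop. Let $O\subset\mathbb T^{n-1}\setminus V_0$ be open, and put
$$d(\alpha)=\min\{1,\operatorname{dist}(\alpha,\mathbb T^{n-1}\setminus O)\}.$$
Consider a set $\mathcal S\subset\mathcal M$ on which $d>0$, a field $Y(p,q)$ that is $C^1$ in $p$ at the points of $\mathcal S$, and a tolerance $\epsilon:\mathcal S\to(0,1)$. We call these data *admissible* if, for every $t>0$:

- the set $\mathcal C=\mathcal S\cap\{d\ge t\}$ is compact;
- $Y$ is a $\|\cdot\|_{\mathcal C}$-limit of fields that are smooth near $\mathcal C$;
- $\epsilon$ has a positive lower bound on $\mathcal C$.

**Lemma 5.** *Given admissible data and $\bar u>0$, there is a static law (6), with $\sigma$ smooth and positive on $O$ and $|u|\le\bar u\,d(\alpha)$, such that the following hold at every $(p,q)\in\mathcal S$.*

*(a) From any phase in $[0,2\pi)$ until $s=2\pi$, we have $\frac12\le\dot s\le\frac32$. During this time the agent moves by at most $\epsilon$, meets no beacon, and keeps its view in $O$.*

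*(b) $\sigma+|\nabla\sigma|\le\epsilon$ and $\sigma\circ P\ge\sigma/2$.*

*(c) With $J=(\det DP)\,\sigma/(\sigma\circ P)$,*
$$|P(p)-p-\sigma Y|\le\epsilon\sigma,\qquad |\log J-\sigma\operatorname{div}Y|\le\epsilon\sigma.\tag{14}$$

*Proof. Step 1: shells.* For $j\ge0$, let
$$O_j=\{2^{-j-1}<d<2^{-j+1}\},\qquad \mathcal S_j=\mathcal S\cap\{2^{-j-1}\le d\le2^{-j+1}\}.$$
Each view in $O$ lies in one or two shells $O_j$. Take a partition of unity $\chi_j\in C_c^\infty(O_j)$ on $O$, and let $\epsilon_j>0$ be a lower bound for $\epsilon$ on $\mathcal S_j$. Choose $0<r_j\le\epsilon_j$ so that $\mathcal N_j:=\mathcal S_j^{r_j}$ lies in $\mathcal M$ and $2^{-j-2}<d<2^{-j+2}$ on it. Views from $\mathcal N_j$ then lie in $O_k$ only if $|j-k|\le2$.

*Step 2: amplitudes.* For each $k$, apply Lemma 4 with $U=O_k$, $\mathcal C=\mathcal S_k$ and $\chi=\chi_k$. Take $W$ large enough and $\eta\le\bar u2^{-k-1}$ small enough that (12) implies (7) on $\mathcal N_j$ whenever $|j-k|\le2$. We obtain a finite positive combination of fields $X_{A_l,m_l,\theta_l}$ that approximates $\chi_kY$ with error less than $\epsilon_k/8$.

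The fields depend continuously on $\theta_l$, so we can make all the $\theta_l$ distinct. Now use (11) to replace each field by an amplitude $a_l$ with a narrow window, keeping the strict error bound. Make the windows disjoint for terms whose shell indices differ by at most $4$. This places finitely many conditions on each term. We obtain constants $\lambda_l>0$ for which
$$\tilde Y=\sum_l\lambda_l\int_0^{2\pi}v_lh\,ds$$
satisfies
$$|\tilde Y-Y|\le\epsilon/4,\qquad |\operatorname{div}\tilde Y-\operatorname{div}Y|\le\epsilon/2\qquad\text{on }\mathcal S.\tag{15}$$

*Step 3: the function $\sigma$.* Equation (8) has the form $dp/ds=\sigma F(p,s,\sigma)$, with $\int_0^{2\pi}F(p,s,0)\,ds=\tilde Y$. The function $F$ is already fixed, and it is smooth on $\mathcal N_j$ for small values of its last argument.

Put $\sigma=\sum_k\sigma_k\chi_k$ with constants $\sigma_k>0$. Given any numbers $e_j>0$, small $\sigma_k$ give $\sigma+|\nabla\sigma|\le e_j$ on every $\mathcal N_j$, and $\lambda_l\sigma<1$ on the shell of every term $l$. Again each $\sigma_k$ is subject to finitely many conditions.

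Write $\hat F(p,s)=F(p,s,\sigma(p))$. Along a solution $p(s)$ of (8) starting at $(p,q)\in\mathcal S_j$, the chain rule and Liouville's formula give
$$\frac d{ds}\log\sigma=\langle\nabla\sigma,\hat F\rangle,\qquad \frac d{ds}\log\frac{\det Dp(s)}{\sigma}=\sigma\operatorname{div}\hat F.$$
On $[0,2\pi]$ we therefore have $\sigma(p(s))=\sigma(p)(1+\mathcal O(e_j))$ and $p(s)=p+\mathcal O(e_j)$. Also, $\hat F$ and $\operatorname{div}\hat F$ along the solution differ from $F(p,s,0)$ and $\operatorname{div}F(p,s,0)$ by $\mathcal O(e_j)$. The implied constants depend on $j$ but not on $\sigma$. Integration yields
$$\bar P(p)-p=\sigma\big(\tilde Y+\mathcal O(e_j)\big),\qquad \log\bar J=\sigma\big(\operatorname{div}\tilde Y+\mathcal O(e_j)\big),$$
where $\bar J$ is defined from $\bar P$ as $J$ is from $P$. Choose $e_j\le\epsilon_j$ so that both $\mathcal O(e_j)$ terms are at most $\epsilon_j/4$ and $\sigma\circ\bar P\ge3\sigma/4$. Then fix $\sigma$.

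*Step 4: frequencies.* The function $\sigma$ has a positive minimum on each $\mathcal N_j$. By Lemma 2, (15) and Step 3, properties (a)–(c) hold on $\mathcal S_j$ once the finitely many relevant $N_l$ exceed a threshold. Each term is relevant to at most five values of $j$, so all thresholds can be met.

At each $\beta$, at most one term of (6) is nonzero, and hence $|u|\le\bar ud$. Thus $u$ is continuous on $\mathbb T^n$ and smooth where $d>0$. Since $d$ is Lipschitz, every solution locally satisfies $|\dot d|\le\text{const}\cdot d$. So either $d$ never vanishes, or $d\equiv0$ and the agent turns on the spot. Solutions are unique in both cases. ∎

### 3.3 Stability Analysis

The following theorem is the main result.

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(a) A static law that stabilizes $T$ exists if and only if $T(q)$ is an isolated point of $L(q)$ for every $q\in\mathcal Q$.*

*(b) Suppose that this condition holds. Let $\mathcal K\subset\mathcal Q$ be a compact set such that $T|_{\mathcal K}$ is continuous and all points of $L(q)$ are isolated for $q\in\mathcal K$. Given $\delta,\bar\nu,\bar\omega>0$, the stabilizing law can be chosen with $|\nu|\le\bar\nu$ and $\omega=\bar\omega$ so that the following holds for every $q\in\mathcal K$. Every initial pose with clearance at least $\delta$ gives a collision-free trajectory defined for all $t\ge0$, and $p(t)\to T(q)$ for almost every such pose.*

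*Proof. Step 1: necessity.* By stability, an agent that starts at $T(q)$ stays there, whatever its heading. Hence $\nu=0$ at every target view and every phase. By continuity, $\nu=0$ whenever $\alpha\in Z$. An agent that starts at a look-alike therefore never leaves it. Attractivity excludes look-alikes arbitrarily close to $T(q)$.

*Step 2: choice of the law.* Sufficiency in (a) is the case $\mathcal K=\emptyset$ of (b), so we prove (b). Write $x=p-T(q)$, let $\rho(q)$ be the clearance of $T(q)$, and define
$$Y=\sum_{i=1}^n\frac{p-p_i}{|p-p_i|^2}-(n+1)\frac{x}{|x|^2}-\frac{x}{|x|^4}.\tag{16}$$
All terms except the last are divergence-free. Consequently,
$$\operatorname{div}Y=\frac2{|x|^4},\qquad \langle Y,x\rangle\le\sum_i\frac{|x|}{|p-p_i|}-(n+1).$$
Thus $\langle Y,x\rangle\le-\frac12$ for $0<|x|\le\rho/2$ and for all large $|x|$. Decreasing $\delta$ strengthens the claim. By compactness, we may therefore assume that, for $q\in\mathcal K$, $\delta<\rho/2$ and
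$$\langle Y,p-p_i\rangle\ge\tfrac12\qquad\text{whenever }0<|p-p_i|\le\delta.$$

By Assumption 2, $\mathcal Q$ is the union of compact sets $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$, with $\mathcal K\subset\mathcal Q_1$, such that each $T|_{\mathcal Q_k}$ is continuous. Take $O=\mathbb T^{n-1}\setminus(Z\cup V_0)$, so that $d=0$ on $\mathcal M$ exactly at the look-alikes. Let $\mathcal S$ consist of the pairs $(p,q)$ with $d>0$ for which either

- $q\in\mathcal K$ and $p$ has clearance at least $\delta/4$, or
- for some $k$, we have $q\in\mathcal Q_k$, $|x|\le\rho/2$ and $d\le1/k$.

The set $\mathcal S\cap\{d\ge t\}$ involves only indices $k\le1/t$. It is compact, since $d\to0$ as $|p|\to\infty$. On it, $x$ is continuous and nonzero. Replacing $T$ in (16) by uniform polynomial approximations gives smooth approximations of $Y$ there.

Choose an admissible tolerance with
$$\epsilon\le\min\{d,\ \delta/4,\ |x|/2,\ |x|^{-4}\},\qquad 2\epsilon(|x|+\delta)+\epsilon(|Y|+1)^2<1,\tag{17}$$
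and apply Lemma 5 with $\bar u=\bar\nu/\bar\omega$. Expanding the squared distances and using (14), (17) and $\sigma\le\epsilon$, we obtain on $\mathcal S$
$$|P(p)-T(q)|<|x|\quad\text{if }\langle Y,x\rangle\le-\tfrac12,\tag{18}$$
$$|P(p)-p_i|>|p-p_i|\quad\text{if }q\in\mathcal K\text{ and }|p-p_i|\le\delta.\tag{19}$$
Also, $\log J\ge\sigma|x|^{-4}$, so $J>1$ on $\mathcal S$.

*Step 3: local asymptotic stability.* Fix $q\in\mathcal Q$. The target is an isolated look-alike and $d\to0$ as $x\to0$. Hence there is $0<r\le\rho/4$ such that the punctured disc $0<|x|\le2r$ lies in $\mathcal S$.

An agent starting with $0<|x(0)|\le r$ first reaches phase $2\pi$ with $0<|x|\le\frac32|x(0)|$. By (18), $|x|$ decreases at each later return. Between returns it changes by at most half its value. Thus $|x(t)|\le\frac94|x(0)|$, which proves stability.

If the distances at the returns had a positive limit, an accumulation point $\bar p$ of the orbit would satisfy $|P(\bar p)-T(q)|=|\bar p-T(q)|>0$. This contradicts (18). Hence $x(t)\to0$.

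*Step 4: collision avoidance.* Fix $q\in\mathcal K$. Take $R$ so large that $\langle Y,x\rangle\le-\frac12$ for $|x|\ge R-\delta$, and let
$$\Omega=\{p\notin L(q):\ |x|\le R,\ \min_i|p-p_i|\ge\delta/2\}.$$
One revolution moves the agent by at most $\delta/4$. With (18), (19) and Lemma 5(a), this gives $P(\Omega)\subset\Omega$.

An initial pose with clearance at least $\delta$ either stays at a look-alike or reaches $\Omega$ at phase $2\pi$, provided $R$ is large. Its clearance never falls below $\delta/4$. Since the speed is bounded, the trajectory exists for all time.

*Step 5: convergence from almost every pose.* Let $E\subset\Omega$ be the Borel set of points whose forward $P$-orbit avoids the disc $|x|\le r$. Then $P(E)\subset E$. The field $Y$ is bounded on $E$, so Lemma 5 gives a constant $C$ with
$$|P(p)-p|\le C\sigma(P(p)),\qquad p\in E.\tag{20}$$

Let $\mu$ be the measure with density $1/\sigma$. The map $P$ is injective, and $J$ is its Jacobian with respect to $\mu$. The closure of $\Omega$ contains a finite number $M$ of look-alikes. Let $U_t$ be the union of the open discs of small radius $t$ about them, and let $E_t=E\setminus U_t$. Then $\mu(E_t)<\infty$ and $P(E_t)\setminus U_t\subset E_t$. It follows that
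$$\int_{E_t}(J-1)\,d\mu=\mu(P(E_t))-\mu(E_t)\le\mu\big(P(E_t)\cap U_t\big).\tag{21}$$

We bound the right side in polar coordinates. For small $t$, the punctured discs lie in $\mathcal S$, and on them $|\nabla\sigma|\le d\le1/(2C)$. Fix a radius of one disc, and let $\sigma_*$ be the value of $\sigma$ at its outer end. By (20), a point $p'\in P(E_t)$ on this radius is within $C\sigma(p')$ of that end. Hence $|\sigma(p')-\sigma_*|\le\sigma(p')/2$, that is,
$$\tfrac23\sigma_*\le\sigma(p')\le2\sigma_*.$$
All such points lie in a segment of length $2C\sigma_*$, and the density at them is at most $3/(2\sigma_*)$. Integrating over the radii gives
$$\mu\big(P(E_t)\cap U_t\big)\le6\pi CMt.$$

Letting $t\to0$ in (21) gives $\int_E(J-1)\,d\mu=0$. Since $J>1$, the set $E$ has zero area. By Step 3, every orbit in $\Omega\setminus E$ converges to $T(q)$.

For each initial phase, the map from the initial position to the position at phase $2\pi$ is a local diffeomorphism away from the countable set $L(q)$. The preimage of $E$ therefore has zero area. Taking the union over large integers $R$ and applying Fubini's theorem completes the proof. ∎

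*Remark 1.* By Step 1, every look-alike is a rest position under every stabilizing law. The exceptional set in (b) therefore cannot be removed in general. Under (6), the agent keeps turning at the target. Multiplying both inputs by $d(\alpha)$ leaves its path unchanged and makes both inputs tend to zero as it converges.

### 3.4 Approximate Solution for Arbitrary Targets

Look-alikes obstruct only exact convergence.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal K\subset\mathcal L$ be compact, and let $T$ be continuous on $\mathcal K$ and never a beacon. Given $\delta,\bar\nu,\bar\omega>0$, there is a static law with $|\nu|\le\bar\nu$ and $\omega=\bar\omega$ such that, for every $q\in\mathcal K$, all trajectories with initial clearance at least $\delta$ are collision-free, and almost all of them eventually remain within $\delta$ of $T(q)$.*

*Proof.* Decrease $\delta$ as in Step 2 above. Take $O=\mathbb T^{n-1}\setminus V_0$, and let $\mathcal S$ consist of the pairs with $q\in\mathcal K$ and clearance at least $\delta/4$. Multiply (16) by a smooth function of $|x|$ that vanishes near $0$ and equals $1$ for $|x|\ge\delta/8$. Apply Lemma 5, with $|x|$ replaced by $\max\{|x|,\delta/4\}$ in (17).

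Then (18), (19) and $J>1$ hold wherever $|x|\ge\delta/4$. Hence $P$ maps the disc $|x|\le\delta/2$ into itself. Step 4 applies with no points removed from $\Omega$, and now $\mu(\Omega)<\infty$. The set $E$ of points of $\Omega$ whose orbits never enter this disc satisfies $P(E)\subset E$. Thus $\int_E(J-1)\,d\mu\le0$, and $E$ has zero area. Once an orbit enters the disc, $|x(t)|\le3\delta/4$. The passage to initial poses is the same as in Step 5. ∎

## 4. Bearing-Only Solution to the FWLP for a Unicycle Agent: Negative Weights

### 4.1 Problem Formulation

**Problem 2.** *Given nonzero weights of either sign with a positive sum, find a static law that steers the agent (1) to the global minimizer of the cost $f$ in (4).*

### 4.2 Proposed Control Law

We use (6), constructed from the field (16) with $\mathcal Q=\mathcal Q_\gamma$ and $T=p^*$. The law depends on the weights, the input limits, the clearance, and a compact set known to contain the layout. It does not depend on the layout itself.

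### 4.3 Stability Analysis

**Theorem 3.** *Let Assumption 1 hold, let $\gamma_i\ne0$ and $\sum_i\gamma_i>0$, let $\mathcal K\subset\mathcal Q_\gamma$ be compact, and let $\delta,\bar\nu,\bar\omega>0$. There is a static law with $|\nu|\le\bar\nu$ and $\omega=\bar\omega$ such that:*

*(a) for every $q\in\mathcal Q_\gamma$, the set $\{p^*(q)\}\times\mathbb T$ is locally asymptotically stable;*

*(b) for every $q\in\mathcal K$, all trajectories with initial clearance at least $\delta$ are collision-free, and almost all of them converge to the global minimizer $p^*(q)$.*

*Proof.* Lemma 1 gives Assumption 2 and the continuity of $p^*$. Every target view is a zero of the continuous function $G$, so $Z\subset G^{-1}(0)$. Since $\nabla f=-g_1G(\alpha)$, every look-alike is a critical point of $f$. These points are isolated for $q\in\mathcal Q_\gamma$, and Theorem 1 applies. ∎

## 5. Examples and Further Consequences

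### 5.1 A Layout with Several Local Minima

Place four beacons of weight $1$ at $\pm2\pm2\mathrm i$ and one of weight $-1$ at the origin. On a diagonal, at distance $0<t<\sqrt8$ from the origin,
$$f=4\sqrt2+2\sqrt{8+t^2}-t.$$
This function has a nondegenerate minimum at $t=\sqrt{8/3}$. At that point, the first derivative across the diagonal and the mixed second derivative vanish by symmetry. The second derivative across the diagonal exceeds $1/(\sqrt8-t)-1/t>0$.

Thus $f$ has four nondegenerate local minima. Their value $4\sqrt2+2\sqrt6$ is below the values $8+2\sqrt2$ and $8\sqrt2$ at the beacons. By Lemma 1, almost every nearby layout lies in $\mathcal Q_\gamma$ and has at least three strict local minima that are not global.

Under (3), $f$ is nonincreasing, so each of these minima traps an open set of poses. Under the law of Theorem 3, with $\mathcal K$ containing the layout and $\delta$ small, almost every pose near them leads to the global minimizer.

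### 5.2 Homing without a Compass

Fix a stored view $\alpha^*$. Let $\mathcal T$ be the set of pairs $(p,q)\in\mathcal M$ with $\alpha(p,q)=\alpha^*$ for which $p,p_1,\dots,p_n$ are not on one circle. We call $p$ the *home*.

**Corollary 1.** *Under Assumption 1, one static law locally stabilizes the home for every pair in $\mathcal T$. The conclusions of Theorem 1(b) can be achieved on any prescribed compact subset of $\mathcal T$.*

*Proof.* Suppose that $(p,q)\in\mathcal T$ and that $p'\ne p$ has the same view. Then $\arg\big((p_i-p)/(p_i-p')\big)$ does not depend on $i$. By the inscribed angle theorem, the beacons lie on a circle or a line through $p$ and $p'$, which is excluded. So $\mathcal T$ is the graph of a rule $T$ with $L(q)=\{T(q)\}$. This graph is locally closed, so Assumption 2 holds, and a compact part of it is the graph of a continuous map. Theorem 1 applies. ∎

The heading is essential here. For a single integrator, a static law whose velocity does not depend on the orientation of the body frame has the form $\dot p=g_1v(\alpha)$.

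**Proposition 1.** *Let $n=3$ and $0<\alpha_2^*<\alpha_3^*<\pi$, so that the home is outside the beacon triangle. There are two pairs in $\mathcal T$ such that no law $\dot p=g_1v(\alpha)$, with $v$ continuous and solutions unique, makes the home asymptotically stable in both.*

*Proof.* Since $\nabla\arg g_i=-\mathrm iw_ig_i$, at the home we have
$$\det D\alpha=w_1w_2\sin\alpha_2^*+w_2w_3\sin(\alpha_3^*-\alpha_2^*)-w_1w_3\sin\alpha_3^*.$$
This is positive for large $w_2$ and negative for small $w_2$. Choose a non-collinear layout of each sign. Both give pairs in $\mathcal T$, since the view is locally constant along a circle through the three beacons.

An asymptotically stable equilibrium of a continuous planar field with unique solutions has index $+1$ (Krasnosel'skii and Zabreiko, 1984, §52). Here that index is the sign of $\det D\alpha$ times the index of $v$ at $\alpha^*$. It cannot be $+1$ in both layouts. ∎

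### 5.3 Higher Powers of the Distances

**Corollary 2.** *Let $\gamma_i>0$ and $r>1$, and let $T(q)$ minimize $\sum_i\gamma_i|p-p_i|^r$. No static law stabilizes $T$ on a nonempty open set $\mathcal Q$ of layouts in which $T(q)$ is not a beacon.*

*Proof.* By strict convexity, the target is characterized by $\sum_i\gamma_iw_i^{1-r}e^{\mathrm i\alpha_i}=0$. The derivative of the left side with respect to $w$ has rank two, because $\alpha\notin V_0$. By the implicit function theorem, every view near a target view is the target view of a nearby layout. Hence $L(q)$ contains a neighbourhood of $T(q)$, and Theorem 1(a) applies. ∎

In particular, the centroid can be approached to any accuracy by Theorem 2, but it cannot be stabilized. Among the exponents $r\ge1$, only the Fermat–Weber exponent $r=1$ admits an exact static solution on open sets of layouts.

## 6. Conclusion

For stationary beacons and targets satisfying Assumption 2, a static bearing-only law can stabilize a unicycle at the target exactly when the target is an isolated look-alike. The condition holds generically for the FWLP with negative weights, provided that the total weight is positive and the optimum is not a beacon. On any prescribed compact set of such layouts, the agent then reaches the global optimum without collisions from almost every pose with a prescribed clearance.

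These are existence results. The construction gives no bound on the convergence time or the stripe frequencies, and it has not been tested in simulation or on hardware. Open questions include the tradeoff between speed and sensor resolution, the effect of measurement noise, and whether the compact set in Theorem 1(b) can be dispensed with.
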